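# Switching Observers Designed One Channel at a Time: Fixed Modes and Their Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what a switching Luenberger observer can achieve when the gains of each of two alternating output channels are computed offline, without knowledge of the other channel. The plant is linear, known and noise-free, the outputs are jointly observable, and the residence times are bounded above and below. If the gains repeat after a fixed number of cycles, the best growth exponent of the error that can be guaranteed for all sensor pairs is the largest real part of an eigenvalue with two independent eigenvectors. In particular, the convergence theorem of Sakha and Kamalapurkar fails as stated, and no such design can repair it. The main contribution is that this obstruction disappears when the gains may be aperiodic, unbounded over time, and piecewise constant between output switches. For every plant, one such design makes the error decay faster than any exponential for every jointly observable pair.

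## 1 Introduction

When two sensors take turns correcting one state estimate, it is convenient to prepare their gains separately. Either sensor can then be moved or replaced without redesigning the other. However, a correction that removes error as seen by one sensor may create error as seen by the other.

Known designs usually resolve this conflict by sharing models. The switched observer of Tanwani, Shim and Liberzon [2] combines the unobservable subspaces of several modes. The general distributed observer of Mitra and Sundaram [3] decomposes the state space using all sensors in sequence. The same paper gives a local design when each unstable eigenvalue is detectable by a single sensor. Kim, Lee and Shim [4] obtain a local design by giving each node its own estimate and adapting coupling gains online.

Decentralized control offers an analogy. Time-invariant local controllers cannot move certain *fixed modes* [5], and time-varying controllers can sometimes move them by signalling through the plant [6]. Those controllers are designed from a complete model. Restrictions on the designer's model were studied for linear-quadratic control by Langbort and Delvenne [7].

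When the state matrix is a multiple of the identity, the problem becomes one of alternating projections. For two subspaces at angle $\phi$, orthogonal projections contract by $\cos^2\phi$ per cycle. Over-relaxation improves this to $(1-\sin\phi)/(1+\sin\phi)$ [8], which Fält and Giselsson [9] proved optimal in a three-parameter family. Chebyshev acceleration gives the same factor [10], and related lower bounds hold in high dimension under a span assumption [11].

Sakha and Kamalapurkar [1] compute each gain from the state matrix, one output matrix and the current cycle parameters. They claim convergence for every jointly observable pair. Their analysis [1, Sec. 4.4] omits the effect of the active gain on the observable coordinates of the inactive channel, and Section 7 gives a two-state counterexample. This leaves open whether any channel-by-channel design can deliver their conclusion.

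In this paper, we answer that question for two jointly observable channels with residence times bounded above and below. For designs that repeat after a fixed number of cycles, the eigenvalues of geometric multiplicity at least two act as fixed modes, and they determine the optimal worst-case exponent exactly (Theorem 2). For a planar plant and an infinite sequence of angles, the over-relaxation factor is optimal among all designs that repeat every cycle, including oblique and discontinuous ones (Theorem 4). Aperiodic designs, in contrast, achieve superexponential convergence for every plant and every pair, with no additional observer state (Theorem 3).

The last result uses the estimation error itself to combine the two sensor models. Its basic identity is adapted from the simulation of arithmetic formulas by products of small matrices [12], [13]. The construction establishes what is possible and is not a practical design: the gains are unbounded over time, and transients are not bounded uniformly over sensor pairs. Unless the state matrix is scalar, the gains also change finitely many times between output switches.

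## 2 Problem Statement

Consider the plant and observer
$$
\dot x=Ax+Bu,\qquad y=C_{\rho(t)}x,\qquad
\dot{\hat x}=A\hat x+Bu+L(t)\big(y-C_{\rho(t)}\hat x\big),
$$
with $x\in\mathbb R^n$ and $\rho(t)\in\{1,2\}$. The error $\tilde x=\hat x-x$ satisfies
$$
\dot{\tilde x}=\big(A-L(t)C_{\rho(t)}\big)\tilde x. \tag{1}
$$
Let $\Phi$ be the transition matrix of (1), and define the *growth exponent*
$$
\chi:=\limsup_{t\to\infty}\frac1t\ln\|\Phi(t,0)\|.
$$

A *schedule* is a sequence $0=t_0<t_1<\cdots$. *Visit* $\ell$ is the interval $[t_\ell,t_{\ell+1})$, of length $h_\ell$. Channel 1 is active on even visits and channel 2 on odd visits. Cycle $k$ has length $\tau_k=h_{2k}+h_{2k+1}$ and duty fraction $s_k=h_{2k}/\tau_k$. The schedule is *periodic* if $(\tau_k,s_k)\equiv(\tau,s)$. A *sensor* is any real matrix with $n$ columns.

Fix $A$ and $0<\underline h\le\bar h$. Following [1], we assume:

**(A1) Joint observability:** the pair $\left(A,\begin{bmatrix}C_1\\ C_2\end{bmatrix}\right)$ is observable.

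**(A2) Bounded residence times:** every schedule satisfies $\underline h\le h_\ell\le\bar h$ for all $\ell$.

**Definition 1 (Channelwise design).** A *channelwise design* assigns a piecewise constant gain to each visit, as a function of the visit index, the schedule and the sensor active on that visit. No regularity in the sensor is required.

- It is *$q$-periodic* if $L(t+q\tau)=L(t)$ on every periodic schedule.
- It is a *table design* if the gain of channel $i$ is constant on each visit and is determined by $(i,C_i,\tau_k,s_k)$.

The design of [1] is a table design, and table designs are 1-periodic. The objective is to find how small a value of $\chi$ one design can guarantee for all pairs satisfying (A1).

## 3 Preliminaries

Norms are Euclidean, or induced by the Euclidean norm, unless stated otherwise. Let $\mathcal O(A,C)$ be the observability matrix, and write $N(C)=\ker\mathcal O(A,C)$ and $N_i=N(C_i)$. This is the largest $A$-invariant subspace of $\ker C$. Assumption (A1) is equivalent to $N_1\cap N_2=\{0\}$.

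**Definition 2 (Fixed-mode abscissa).** With $\max\emptyset=-\infty$, let
$$
\lambda^\star(A):=\max\{\operatorname{Re}\lambda:\ \dim_{\mathbb C}\ker(A-\lambda I)\ge2\}.
$$

**Lemma 1 (Standard facts).**

- **(Packing)** In a real normed space of dimension $d$, a ball of radius $R$ contains at most $(1+2R/\delta)^d$ points at mutual distances at least $\delta$.
- **(Product formula)** For square matrices, $(e^{Z/k}e^{Z'/k})^k\to e^{Z+Z'}$ as $k\to\infty$.

## 4 Error Dynamics over One Visit

Call $\Phi(t_{\ell+1},t_\ell)$ a *visit matrix*. An error that starts in $N_i$ produces no innovation while channel $i$ is active. Hence, whatever the gain,
$$
\Phi(t_{\ell+1},t_\ell)\,v=e^{h_\ell A}v\qquad(v\in N_i) \tag{2}
$$
on each visit of channel $i$. The next two lemmas describe the freedom that remains. Both are variants of known controllability facts for feedback systems on matrix groups [14]–[16].

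**Lemma 2 (Scalar visit matrices).** Let $(A,C)$ be observable and $\eta\in\mathbb R$. There is a constant gain $L(h)$, depending continuously on $h>0$, such that $e^{h(A-L(h)C)}=e^{-\eta h}I$.

*Proof.* See the Appendix. ∎

**Lemma 3 (Approximation of visit matrices).** Let $C$ be a sensor, and let $Z\in\mathbb R^{n\times n}$ vanish on $N(C)$. For all $h,\delta>0$, some piecewise constant gain on $[0,h]$ gives $\dot\xi=(A-L(t)C)\xi$ a transition matrix at distance less than $\delta$ from $e^{hA}e^Z$.

*Proof.* See the Appendix. ∎

## 5 Contraction Property of Channelwise Products

This section does not involve $A$. Let $\mathcal G$ be the compact space of all subspaces of $\mathbb R^n$, metrized by the distance between orthogonal projectors.

**Definition 3 (Letters and words).** A *letter* of channel $i$ is a function $(N_1,N_2)\mapsto e^{Z(N_i)}$ on $\mathcal G^2$, where $Z$ is bounded and $Z(N)$ vanishes on $N$ for every $N$. A *word* of length $k$ is a product of $k$ letters. The set of uniform limits of words of length at most $k$ is denoted by $\mathcal W_k$.

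The set $\mathcal W_k$ is closed under uniform limits. Its elements are bounded, so $\mathcal W_k\mathcal W_{k'}\subset\mathcal W_{k+k'}$.

### 5.1 Local Coordinates

Fix nonzero subspaces $N_1^0,N_2^0$ with trivial intersection. Choose linear coordinates in which
$$
N_1^0=\{0\}\times\mathbb R^{n-p},\qquad N_2^0\subset\mathbb R^p\times\{0\}.
$$
A fixed change of coordinates maps letters to letters and changes norms by a bounded factor.

A subspace $N_1$ near $N_1^0$ is a graph $\{(X\xi,\xi)\}$ with $X=X(N_1)$ small. A subspace $N_2$ near $N_2^0$ is the graph of a small linear map on a subspace of $\mathbb R^p$. Extending that map by zero on the orthogonal complement gives $N_2\subset\{(\xi,Y\xi)\}$ with $Y=Y(N_2)$ small.

Choose open neighborhoods $U_i$ of $N_i^0$ on which $\|X\|,\|Y\|\le1/(2n)$. Set $X=0$ off $U_1$ and $Y=0$ off $U_2$, and let $U=U_1\times U_2$. Define
$$
\Psi_1=\mathbf 1_{U_1}\begin{bmatrix}I&-X\end{bmatrix},\quad
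\Psi_2=\mathbf 1_{U_2}\begin{bmatrix}-Y&I\end{bmatrix},\quad
K=\begin{bmatrix}X\\ I\end{bmatrix},\quad
\Delta=\det(I-XY).
$$
Everywhere on $\mathcal G^2$, the matrix $\Psi_i$ vanishes on $N_i$, $\Psi_1K=0$, and $\tfrac12\le\Delta\le2$. For $V\in\mathbb R^{(n-p)\times p}$, let
$$
P_1=I-\begin{bmatrix}I\\0\end{bmatrix}\Psi_1,\qquad
P_2=I-\begin{bmatrix}0\\ I\end{bmatrix}\Psi_2,\qquad
S(V)=I+KV\Psi_1.
$$
Each $P_i$ is idempotent, so $P_i=\lim_{t\to\infty}e^{-t(I-P_i)}\in\mathcal W_1$. Moreover, $S(V)S(V')=S(V+V')$. On $U$, we have $P_1=K\begin{bmatrix}0&I\end{bmatrix}$ and
$$
P_1S(V)P_2=K\big(Y+V(I-XY)\big)\begin{bmatrix}I&0\end{bmatrix}. \tag{3}
$$
This product vanishes for $V^\star=-Y\operatorname{adj}(I-XY)/\Delta$. Since $V^\star$ depends on both sensors, $S(V^\star)$ has to be approximated by a word.

### 5.2 Shears with Joint Amplitudes

Fix $\alpha\le p$ and $\beta\le n-p$. Let $\psi_1$ be row $\alpha$ of $\Psi_1$, and let $\psi_2$ be row $\beta$ of $\Psi_2$. With $e_j$ the coordinate vectors, put
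$$
v_1=X_{\alpha\beta}e_\alpha+e_{p+\beta},\quad
v_2=e_\alpha+Y_{\beta\alpha}e_{p+\beta},\quad
T_i=v_i\psi_i,\quad z=X_{\alpha\beta}Y_{\beta\alpha}.
$$
Then $\psi_iv_i=0$ everywhere, and $\psi_1v_2=\psi_2v_1=1-z$ on $U$. Therefore, on all of $\mathcal G^2$,
$$
T_i^2=0,\qquad T_1T_2T_1=\omega T_1,\qquad T_2T_1T_2=\omega T_2,\qquad
\omega:=(1-z)^2\mathbf 1_U. \tag{4}
$$

For a bounded function $F:\mathcal G^2\to\mathbb R$, let $\operatorname{cost}(F)$ be the least $k$ such that $I+\gamma FT_i\in\mathcal W_k$ for all $\gamma\in\mathbb R$ and $i\in\{1,2\}$. The cost is infinite if no such $k$ exists. A function has *rank at most $w$* if it is a sum of $w$ products $a(N_1)b(N_2)$ of bounded functions.

**Lemma 4 (Cost rules).** For bounded functions $F$ and $G$:

- (a) $\operatorname{cost}(F+G)\le\operatorname{cost}(F)+\operatorname{cost}(G)$.
- (b) $\operatorname{cost}(\omega F^2G)\le2\operatorname{cost}(F)+\operatorname{cost}(G)$.
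- (c) $\operatorname{cost}(\omega^k)\le2k+1$ for $k\ge0$, where $\omega^0=1$.
- (d) If $f$ has rank at most $w$, then $\operatorname{cost}(\omega f)\le6w$ and $\operatorname{cost}(\omega^3f^2G)\le12w+\operatorname{cost}(G)$.

*Proof.* See the Appendix. ∎

A geometric series for $1/\Delta$ gains only a bounded number of digits per term. The next lemma gains an unbounded number of digits per letter.

**Lemma 5 (Fast division).** Let $f$ be a fixed real polynomial in the entries of $X$ and $Y$. There is $c>0$ such that, for every large integer $m$, some function $F$ of cost $O(m^7)$ vanishes off $U$ and satisfies $|F-f/\Delta|\le e^{-cm^8}$ on $U$.

*Proof.* See the Appendix. ∎

### 5.3 Superlinear Contraction

**Theorem 1 (Short words with small norm).** Let $\mathcal K\subset\mathcal G^2$ be a compact set of pairs with $N_1\cap N_2=\{0\}$. There is $c>0$ such that, for every large integer $m$, some word $W$ of length $O(m^7)$ satisfies $\|W\|\le e^{-cm^8}$ on $\mathcal K$. The constants depend on $n$ and $\mathcal K$.

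*Proof.* Fix a point of $\mathcal K$ at which both subspaces are nonzero, and use the coordinates of Section 5.1.

*Step 1 (one entry of $V^\star$).* Apply Lemma 5 to approximate $V^\star_{\beta\alpha}$ by a function $F$. Then $I+FT_1\in\mathcal W_{O(m^7)}$. Let
$$
\Pi=\begin{bmatrix}I\\0\end{bmatrix}\Psi_1-e_\alpha\psi_1.
$$
This matrix is idempotent, depends only on $N_1$, vanishes on $N_1$, and satisfies $\psi_1\Pi=0$. Hence $e^{\pm t\Pi}$ are letters, and uniformly as $t\to\infty$,
$$
e^{-t\Pi}(I+FT_1)e^{t\Pi}=I+F\,e^{-t\Pi}v_1\psi_1\longrightarrow I+F(I-\Pi)v_1\psi_1.
$$
Since $\psi_1v_1=0$, we have $(I-\Pi)v_1=P_1v_1$, which on $U$ is column $\beta$ of $K$. The limit is therefore $S(V)$, where $V$ has entry $F$ in position $(\beta,\alpha)$ and zeros elsewhere.

*Step 2 (one neighborhood).* Multiply these shears over all $(\alpha,\beta)$. This gives $S(V)\in\mathcal W_{O(m^7)}$, with $V=0$ off $U$ and $V=V^\star+O(e^{-cm^8})$ on $U$. By (3), $P_1S(V)P_2$ has norm $O(e^{-cm^8})$ on $U$. Off $U$ it equals $P_1P_2$, which is bounded independently of $m$.

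*Step 3 (covering).* The zero subspace is isolated in $\mathcal G$. On the open set $\{N_i=\{0\}\}$, the same two properties hold for the single letter with $Z(\{0\})=-m^8I$ and $Z=0$ elsewhere.

Cover $\mathcal K$ by finitely many of these open sets, chosen independently of $m$, and multiply the corresponding functions. At each point of $\mathcal K$, one factor is $O(e^{-cm^8})$ and the others are $O(1)$. The product lies in $\mathcal W_{O(m^7)}$. Approximating it by a word and decreasing $c$ proves the theorem. ∎

## 6 Main Results

**Theorem 2 (Fixed modes of periodic designs).**

(i) Suppose that $\lambda^\star(A)>-\infty$, and let $q\ge1$ and $\varepsilon>0$. There is a finite set of sensors, any two distinct members of which satisfy (A1), with the following property. For every $q$-periodic channelwise design and every periodic schedule, some two distinct members give $\chi>\lambda^\star(A)-\varepsilon$.

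(ii) For every real $\bar\chi\ge\lambda^\star(A)$, some table design gives $\chi\le\bar\chi$ for all pairs and schedules satisfying (A1) and (A2).

In particular, if $\lambda^\star(A)>0$, every periodic channelwise design has unbounded errors for some jointly observable pair.

The lower bound comes from placing the same sensor on both channels and applying a packing argument. The upper bound assigns modes to sensors as in the local design of [3], and uses Lemma 2 to make the dynamics triangular.

*Proof.* *Step 1 (the sensors).* Take independent eigenvectors $v,v'$ for an eigenvalue $\lambda$ with $\operatorname{Re}\lambda=\lambda^\star(A)$, real if $\lambda$ is real. For $1\le j\le M$, let $N^{(j)}$ be spanned by the real and imaginary parts of $v+jv'$. These subspaces are $A$-invariant and have pairwise trivial intersections. Let $C^{(j)}$ be the orthogonal projector with kernel $N^{(j)}$, so that $N(C^{(j)})=N^{(j)}$.

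*Step 2 (proof of (i)).* A channelwise design can be run on every pair $(C^{(j)},C^{(k)})$, including $j=k$. For this pair, let
$$
D_{jk}=\det\big(I-e^{-\lambda q\tau}\Phi(q\tau,0)\big).
$$
Applying (2) to $v+jv'$ gives $D_{jj}=0$.

Suppose that $\chi\le\lambda^\star(A)-\varepsilon$ whenever $j\ne k$. The eigenvalues of $e^{-\lambda q\tau}\Phi(q\tau,0)$ then have modulus at most $r=e^{-2q\underline h\varepsilon}<1$, so
$$
(1-r)^n\le|D_{jk}|\le2^n\qquad(j\ne k).
$$
In the maximum norm, the rows of $D$ thus lie in a ball of radius $2^n$ and are at mutual distances at least $(1-r)^n$.

The $q$ visit matrices of channel 2 depend only on $k$. The number $D_{jk}$ is a polynomial of degree at most $qn$ in their $qn^2$ entries, with coefficients depending only on $j$. Hence $D$ has complex rank at most $d=\binom{qn^2+qn}{qn}$. Lemma 1 gives
$$
M\le\big(1+2^{n+1}(1-r)^{-n}\big)^{2d}.
$$
This bound does not depend on the design or the schedule. Any larger $M$ proves (i).

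*Step 3 (a flag of subspaces).* Let $E$ be the sum of the real generalized eigenspaces $E_\mu$ with $\operatorname{Re}\mu>\bar\chi$, grouping conjugate eigenvalues. Put $E'=N_1\cap E$. Let $E''$ be the sum of those $E_\mu\subset E$ for which $E_\mu\cap N_2=\{0\}$.

An invariant subspace is the direct sum of its intersections with the generalized eigenspaces. Each $\mu$ considered here has a single eigenvector up to scaling, and every nonzero invariant subspace of $E_\mu$ contains its real and imaginary parts. By (A1), $N_1$ and $N_2$ cannot both meet such an $E_\mu$ nontrivially. Consequently,
$$
E'\subset E''\subset E\subset\mathbb R^n. \tag{5}
$$

*Step 4 (proof of (ii)).* The pair induced by $(A,C_1)$ on $E/E'$ is observable, as is the restriction of $(A,C_2)$ to $E''$. Set $\eta=\bar h(\|A\|+2|\bar\chi|)/\underline h$. For a visit of length $h$, Lemma 2 provides:

- a gain $L_1$ with range in $E$ whose visit matrix induces $e^{-\eta h}I$ on $E/E'$;
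- a gain $L_2$ with range in $E''$ whose visit matrix equals $e^{-\eta h}I$ on $E''$.

Each gain uses only its own sensor, and can be chosen bounded for $h\in[\underline h,\bar h]$. Scalar maps preserve all subspaces, so both visit matrices preserve (5). They induce the following maps.

| | $E'$ | $E''/E'$ | $E/E''$ | $\mathbb R^n/E$ |
|---|---|---|---|---|
| Channel 1 | $e^{hA}$ | $e^{-\eta h}I$ | $e^{-\eta h}I$ | $e^{hA}$ |
| Channel 2 | $e^{-\eta h}I$ | $e^{-\eta h}I$ | $e^{hA}$ | $e^{hA}$ |

On the first three spaces, cycle $k$ has norm at most $e^{\|A\|\bar h-\eta\underline h}\le e^{\bar\chi\tau_k}$. On the last, the eigenvalues of $A$ have real part at most $\bar\chi$. Each block of a product of $k$ cycle matrices is a sum of $O(k^3)$ terms, each containing at most three off-diagonal factors. These factors are bounded, so $\chi\le\bar\chi$. ∎

**Theorem 3 (Superexponential convergence).** For every $A$, $\underline h$ and $\bar h$, there is a channelwise design such that $\chi=-\infty$ for all pairs and schedules satisfying (A1) and (A2). If $A$ is a multiple of the identity, the gain can be taken constant on each visit.

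The proof first realizes the words of Theorem 1 on increasing compact sets of sensor pairs. It then repeats each word long enough to absorb the transients of the next.

*Proof.* *Step 1 (levels).* Let $\mathcal C_j$ be the set of sensors $C$ with at most $j$ rows, with $\|C\|\le j$, and with no singular value of $\mathcal O(A,C)$ in $(0,1/j)$. This set is compact. The rank of $\mathcal O(A,C)$ is locally constant on it, so $N(C)$ is continuous on it.

Let $Q_i$ be the orthogonal projector with kernel $N_i$, and let $\mathcal K_j\subset\mathcal G^2$ be the compact set on which $Q_1+Q_2\succeq I/j$. A sensor pair *has level $j$* if both sensors lie in $\mathcal C_j$ and $(N_1,N_2)\in\mathcal K_j$. Every pair satisfying (A1) has level $j$ for all large $j$.

Apply Theorem 1 to $\mathcal K_j$, and insert identity letters so that the channels alternate. This gives a word
$$
W=e^{Z_{2q-1}(N_2)}\cdots e^{Z_1(N_2)}e^{Z_0(N_1)}
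$$
with $q=q_j=O(m^7)$. Since $m^8/m^7\to\infty$, we can fix $m$ so that
$$
\|W\|\le\tfrac12e^{-2q\bar h(\|A\|+j)}\quad\text{on }\mathcal K_j. \tag{6}
$$

*Step 2 (one block).* A *block of level $j$* consists of $q$ cycles. Measure time and count visits from its start, and let $C$ be the sensor active on visit $\ell$. If $C\notin\mathcal C_j$, use zero gain. Otherwise, put
$$
Z=e^{t_\ell A}Z_\ell(N(C))e^{-t_\ell A},
$$
which vanishes on the invariant subspace $N(C)$. Use Lemma 3, with a tolerance $\delta_j$, on the first $\underline h$ time units of the visit. Use zero gain afterwards.

With zero approximation error, the visit matrix would be $e^{t_{\ell+1}A}e^{Z_\ell(N(C))}e^{-t_\ell A}$. The product over the block would then be $e^{t_{2q}A}W$. These ideal factors are bounded uniformly over sensors and schedules. By (6), one sufficiently small $\delta_j$ therefore ensures
$$
\|\Phi(t_{2q},0)\|\le e^{-2q\bar hj}\le e^{-jt_{2q}} \tag{7}
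$$
for all pairs of level $j$ and all schedules.

*Step 3 (transients within a block).* The arguments $(C,Z)$ lie in a compact set of the form
$$
\{(C,Z):\ C\in\mathcal C_j,\ \|Z\|\le R_j,\ Z\text{ vanishes on }N(C)\}.
$$
A gain that meets the strict tolerance at one point also meets it nearby. Hence finitely many gain functions suffice, and we select from such a list. There is then a constant $\Lambda_j$ with
$$
\|A-L(t)C_{\rho(t)}\|\le\Lambda_j
$$
throughout a block of level $j$, for all sensors and schedules.

If $A=\lambda I$, then $N(C)=\ker C$. In this case, use instead the constant gain $L=-ZC^+/h_\ell$ on the whole visit, where $C^+$ is the pseudoinverse. It satisfies $LC=-Z/h_\ell$, so it realizes the ideal visit matrix exactly and obeys a bound of the same form.

*Step 4 (concatenation).* Put $\beta_j=2q_j\bar h(\Lambda_j+j)$. For $j=1,2,\ldots$ in turn, run $\lceil\beta_{j+1}/\underline h\rceil$ blocks of level $j$. This timetable does not depend on either sensor, so the design is channelwise. Each level $j\ge2$ starts no earlier than time $\beta_j$. The level $J(t)$ in use at time $t$ tends to infinity.

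Fix a pair and a schedule. Let $t_*$ be the start of a level $j_*\ge2$ such that the pair has every level $j\ge j_*$. Suppose that $t\ge t_*$ lies in a block of level $j$ that starts at $t'$. By (7),
$$
\ln\|\Phi(t,t_*)\|
\le-\int_{t_*}^{t'}J+\Lambda_j(t-t')
\le-\int_{t_*}^{t}J+\beta_j
\le t-\int_{t_*}^{t}J.
$$
Dividing by $t$ gives $\chi=-\infty$. ∎

## 7 Optimal Gain Design for a Planar Plant

This section quantifies the obstruction when a lower bound on the angle between the sensors is known.

### 7.1 System Model and Optimal Factor

Let $A=\lambda I_2$ and $C_\theta=\begin{bmatrix}\cos\theta&\sin\theta\end{bmatrix}$. Fix a periodic schedule and $0<\phi<\pi/2$. The *factor* of a design is
$$
r=\sup e^{(\chi-\lambda)\tau},
$$
taken over pairs $(C_\theta,C_{\theta'})$ with $\theta,\theta'\in[0,\pi)$ and $|\sin(\theta'-\theta)|\ge\sin\phi$. It measures the guaranteed contraction per cycle relative to the open loop. Put
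$$
r_\phi=\frac{1-\sin\phi}{1+\sin\phi}.
$$

**Theorem 4 (Optimal factor with period one).**

(i) Every table design with gains $L_i=l_iC_i^\top$, $l_i\in\mathbb R$, has $r\ge\cos^2\phi$.

(ii) Some table design has $r=r_\phi$.

(iii) If $\phi=\pi/(2M)$ with $M\ge3$ odd, every 1-periodic channelwise design has $r\ge r_\phi$.

*Proof.* By (2), the visit matrices of a 1-periodic design are $e^{\lambda h_0}G_1$ and $e^{\lambda h_1}G_2$, where
$$
G_1=I-v_\theta C_\theta,\qquad G_2=I-v'_{\theta'}C_{\theta'}
$$
for some vectors $v_\theta$ and $v'_{\theta'}$. The factor is the supremum of the spectral radius of $G_2G_1$.

*Step 1 (proof of (i)).* Let $n_i$ be a unit vector spanning $N_i$. Here $G_i$ is symmetric positive definite, and $G_i\succeq n_in_i^\top$. The spectral radius is therefore
$$
\lambda_{\max}\big(G_1^{1/2}G_2G_1^{1/2}\big)\ge n_2^\top G_1n_2\ge\cos^2(\theta'-\theta).
$$

*Step 2 (proof of (ii)).* On both channels, take
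$$
v_\theta=v'_\theta=(1-r_\phi)C_\theta^\top+2\sqrt{r_\phi}\,C_{\theta+\pi/2}^\top,
\qquad L=\frac{\ln(1/r_\phi)}{(1-r_\phi)h}\,v_\theta,
$$
where $h$ is the visit length. Since $C_\theta v_\theta=1-r_\phi$, we have $e^{-hLC_\theta}=I-v_\theta C_\theta$. Direct multiplication gives
$$
\det(G_2G_1)=r_\phi^2,\qquad
\operatorname{tr}(G_2G_1)=1+r_\phi^2-(1+r_\phi)^2\sin^2(\theta'-\theta).
$$
The trace lies in $[-2r_\phi,2r_\phi]$, so both eigenvalues have modulus $r_\phi$.

*Step 3 (proof of (iii)).* We may assume that $r<1$. Write $[v,w]$ for the determinant of two plane vectors. Since
$$
I-G_2G_1=\big(v_\theta-(C_{\theta'}v_\theta)v'_{\theta'}\big)C_\theta+v'_{\theta'}C_{\theta'},
$$
every admissible pair satisfies
$$
(1-r)^2\le\det(I-G_2G_1)=[v_\theta,v'_{\theta'}]\sin(\theta'-\theta)\le(1+r)^2.
$$
For $0\le j<2M$, let $w_j=v_{j\phi}$ if $j$ is even and $w_j=v'_{j\phi}$ if $j$ is odd. Extend this by $w_{j+2M}=-w_j$. The quantity $[w_j,w_k]\sin((k-j)\phi)$ is symmetric and $2M$-periodic in each index. It therefore lies in $[(1-r)^2,(1+r)^2]$ whenever $k-j$ is odd.

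Lemma A.1 now gives an index $j$ with
$$
\frac{(1-r)^4}{(1+r)^4\sin^2\phi}
\le\frac{[w_j,w_{j+1}]\,[w_{j+M},w_{j+M+1}]}{[w_j,w_{j+M}]\,[w_{j+1},w_{j+M+1}]}
\le\sin^2\phi.
$$
Thus $(1-r)/(1+r)\le\sin\phi$, which is $r\ge r_\phi$. ∎

### 7.2 Discussion

For this plant, the gains of [1] have the form in Theorem 4(i). Take $\lambda=1$, $\tau=2$, $s=1/2$ and $\theta'-\theta=\pi/4$. The choice $l_1=l_2=4$ meets the hypotheses of [1, Thm. 2], with $\mu^{(i)}=\kappa^{(i)}=1$, $\eta^{(i)}=2$ and $\delta_i=1/e$ in the notation used there. Yet the cycle matrix has spectral radius at least $e^2/2>1$, for these and all other values of $l_1,l_2$.

The optimal factor is nonincreasing in $\phi$, and consecutive angles in Theorem 4(iii) differ by $O(\phi^2)$. The best 1-periodic factor is therefore $1-2\phi+O(\phi^2)$ as $\phi\to0$.

Longer periods do much better. A word from Theorem 1 with $m$ of order $q^{1/7}$ can be padded to $q$ cycles and realized by the constant gains in Step 3 of Theorem 3. The resulting comparison is as follows.

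| Channelwise design | Factor per cycle |
|---|---|
| Gains of [1] | at least $\cos^2\phi=1-\phi^2+O(\phi^4)$ |
| Best with period one | $1-2\phi+O(\phi^2)$ |
| Best with a large period $q$ | at most $\exp(-c_\phi q^{1/7})$, with $c_\phi>0$ |
| Aperiodic, without knowing $\phi$ | $0$ |

All the upper bounds in this table use one constant gain per visit, which is the observer class of [1].

## 8 Conclusion

For two jointly observable channels with residence times bounded above and below, periodic channelwise designs have optimal worst-case exponent $\lambda^\star(A)$. Aperiodic designs with unbounded, piecewise constant gains have no fixed modes and converge superexponentially.

Three questions remain open. First, for a general $A$, we have not shown that Theorem 3 can be achieved with one constant gain per visit. Second, we do not know whether bounded aperiodic gains can guarantee convergence for all pairs when $\lambda^\star(A)>0$. Third, the exponents in Theorem 1 have not been optimized.

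## 9 Appendices

### 9.1 Auxiliary Lemma

Related extremal inequalities for star-shaped polygons appear in [17].

**Lemma A.1 (Polygon inequality).** Let $M\ge3$ be odd. Let $w_j\in\mathbb R^2$, $j\in\mathbb Z$, satisfy $w_{j+2M}=-w_j$, and suppose that $[w_j,w_k]>0$ whenever $k-j$ is odd and $0<k-j<2M$. Then, for some $j$,
$$
\kappa_j:=\frac{[w_j,w_{j+1}]\,[w_{j+M},w_{j+M+1}]}{[w_j,w_{j+M}]\,[w_{j+1},w_{j+M+1}]}\le\sin^2\frac{\pi}{2M}.
$$

*Proof.* For even $k-j\in[2,2M-2]$, the Plücker identity gives
$$
[w_j,w_k][w_{k-1},w_{k+1}]=[w_j,w_{k-1}][w_k,w_{k+1}]+[w_j,w_{k+1}][w_{k-1},w_k]>0.
$$
Taking first $k=j+2$ and then general $k$ shows that all these even-gap determinants have the same sign. If it is negative, replace $w_j$ by $(-1)^jRw_j$, where $R$ is a reflection. This reverses the even-gap determinants and preserves the odd-gap ones. We may thus assume that $[w_j,w_k]>0$ whenever $0<k-j<2M$.

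The numbers $\kappa_j$ are unchanged by an invertible linear map and by rescaling the vectors. Normalize so that $w_j=(1,a_j)$ and $w_{j+M}=(-b_j,1)$ for $0\le j<M$, with $a_0=b_0=0$. Both sequences are increasing.

Put $\vartheta_j=\arctan\sqrt{a_jb_j}$ and $\vartheta_M=\pi/2$. For $j\le M-2$, the arithmetic–geometric mean inequality gives
$$
\kappa_j=\frac{(a_{j+1}-a_j)(b_{j+1}-b_j)}{(1+a_jb_j)(1+a_{j+1}b_{j+1})}
\le\frac{(\tan\vartheta_{j+1}-\tan\vartheta_j)^2}{\sec^2\vartheta_j\sec^2\vartheta_{j+1}}
=\sin^2(\vartheta_{j+1}-\vartheta_j).
$$
Also, $\kappa_{M-1}=1/(1+a_{M-1}b_{M-1})=\sin^2(\vartheta_M-\vartheta_{M-1})$. The $M$ positive increments sum to $\pi/2$, so one of them is at most $\pi/(2M)$. ∎

### 9.2 Proofs of Lemmas from the Main Text

**Lemma 2 (Scalar visit matrices).**

*Proof.* Let $d$ be the order of the pair. Assign the eigenvalues $-\eta\pm2\pi\mathrm ik/h$ for $1\le k\le\lfloor d/2\rfloor$, together with $-\eta$ if $d$ is odd. They are distinct, so $A-LC$ is diagonalizable and its exponential at time $h$ is $e^{-\eta h}I$. After the standard reduction of pole placement to one output, the gain is an affine function of the assigned polynomial coefficients. It is therefore continuous in $h$. ∎

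**Lemma 3 (Approximation of visit matrices).**

*Proof.* We use the saturation method of [16]. Let $\mathcal S$ consist of the limits of transition matrices of piecewise constant gains over intervals whose lengths tend to zero. It is closed under products and limits. By Lemma 1, the cone
$$
\mathcal V=\{Z:\ e^{tZ}\in\mathcal S\text{ for all }t\ge0\}
$$
is closed under addition.

Call a row vector $\psi$ *available* if $v\psi\in\mathcal V$ for every column vector $v$. The available rows form a subspace. It contains every row $\psi$ of $C$, because $e^{\epsilon A+tv\psi}$ is a transition matrix over time $\epsilon$.

We show that $\psi A$ is available whenever $\psi$ is. We may assume that $\psi$ and $\psi A$ are independent. Take $v$ with $\psi v=1$, and put
$$
\psi'=\psi A-(\psi Av)\psi,\qquad g=I+(\kappa-1)v\psi\quad(\kappa>1).
$$
Both $g$ and $g^{-1}$ lie in $\mathcal S$, and $gAg^{-1}=\kappa v\psi'+O(1)$ as $\kappa\to\infty$. Hence, for $t>0$,
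$$
g\,e^{tA/\kappa}g^{-1}\longrightarrow e^{tv\psi'}.
$$
The left side can be approximated arbitrarily well in time at most $2t/\kappa$. Thus $v\psi'\in\mathcal V$.

Choose $v'$ with $\psi v'=0$ and $\psi'v'=1$. The matrix $\Omega=v\psi'-v'\psi$ lies in $\mathcal V$. Since $\psi'v=0$, it satisfies $\Omega^3=-\Omega$, so $e^{t\Omega}$ is periodic. Therefore $-\Omega\in\mathcal V$, and
$$
-v\psi'=-\Omega-v'\psi\in\mathcal V.
$$
It follows that $\pm v\psi A\in\mathcal V$. The vectors $v$ with $\psi v=1$ span $\mathbb R^n$, so $\psi A$ is available.

Consequently, the whole row space of $\mathcal O(A,C)$ is available. It contains the rows of $Z$, so $e^Z\in\mathcal S$. Approximate $e^Z$ over a sufficiently short initial interval, and use zero gain on the rest of $[0,h]$. ∎

**Lemma 4 (Cost rules).**

*Proof.* Part (a) follows from $T_i^2=0$. For bounded $F$ and $G$, the relations (4) give, uniformly as $\delta\to0$,
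$$
(I+\delta^{-1}FT_1)(I-\delta^2GT_2)(I-\delta^{-1}FT_1)=I+\omega F^2G\,T_1+O(\delta). \tag{8}
$$
The same holds with the channels exchanged. This is the squaring device of [13], with an additional factor $\omega$. Replacing $G$ by $\gamma G$ proves (b).

For bounded $a(N_1)$ and $b(N_2)$, the matrices $I+aT_1=e^{aT_1}$ and $I+bT_2=e^{bT_2}$ are letters. Thus $\operatorname{cost}(1)\le1$, and (c) follows from (b) by induction.

By (8), $I+\gamma\omega a^2b\,T_1\in\mathcal W_3$. The identity $4a=(a+1)^2-(a-1)^2$ then gives $I+\gamma\omega ab\,T_1\in\mathcal W_6$. Exchanging the channels gives the same statement for $T_2$. The first claim in (d) now follows from (a). The second follows from (b) with $F=\omega f$. ∎

**Lemma 5 (Fast division).**

*Proof.* Write $F\simeq G$ if $F=G\,(1+O(e^{-cm^8}))$ uniformly, for some $c>0$. Polynomially many such relations with common constants can be multiplied, at the price of decreasing $c$.

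Call $g$ a *$k$-product* if it is a product of $k$ functions whose ranks are bounded by a constant independent of $m$. By Lemma 4(d),
$$
\operatorname{cost}(\omega^{3k}g^2G)\le O(k)+\operatorname{cost}(G). \tag{9}
$$
A real polynomial of degree at most $k$, evaluated at a function of bounded rank, is a $k$-product. To see this, split it into real linear and quadratic factors and pad with ones.

*Step 1 (exponentials).* Since $\Delta$ is a polynomial in the entries of $X$ and $Y$, we can write
$$
\Delta=\sum_{j=1}^da_j(N_1)b_j(N_2),\qquad0\le a_j<1,
$$
with bounded $b_j$ and with $d$ independent of $m$. Expand $a_j$ in binary:
$$
a_j=\sum_{k=1}^{m^4}2^{-k}a_{jk}+a_j',\qquad a_{jk}\in\{0,1\},\qquad0\le a_j'<2^{-m^4}.
$$
Put $\Delta'=\sum_ja_j'b_j$. For $0<\zeta\le m^8$,
$$
e^{-\zeta\Delta/2}=e^{-\zeta\Delta'/2}\prod_{j,k}\Big(1+a_{jk}\big(e^{-\zeta2^{-k-1}b_j}-1\big)\Big).
$$
Each factor in the product has rank at most two.

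For large $m$, we have $|\zeta\Delta'|\le2^{-m^4/2}$. Replacing $e^{-\zeta\Delta'/2}$ by its Taylor polynomial of degree $m^4$ therefore causes a relative error $O(2^{-m^8/2})$. The result is a $k_0$-product $g_\zeta$, with $k_0=(d+1)m^4$, such that $g_\zeta^2\simeq e^{-\zeta\Delta}$ uniformly in $\zeta$. By (9) and Lemma 4(a),(c),
$$
\operatorname{cost}\big(\omega^{3k_0}(1+g_\zeta^2)\big)=O(m^4). \tag{10}
$$

*Step 2 (the reciprocal).* Let $\zeta_k=2^{k-m^2}m^8$ for $0\le k<m^2$. Euler's telescoping product and $\Delta\ge\frac12$ give
$$
\frac{1-e^{-\zeta_0\Delta}}{\Delta}\prod_{k=0}^{m^2-1}\big(1+e^{-\zeta_k\Delta}\big)=\frac{1-e^{-m^8\Delta}}{\Delta}\simeq\frac1\Delta.
$$
For large $m$, we have $\zeta_0\Delta\le2^{-m^2/2}$. Hence
$$
H:=\zeta_0\sum_{j=0}^{m^6}\frac{(-\zeta_0\Delta)^j}{(j+1)!}\simeq\frac{1-e^{-\zeta_0\Delta}}{\Delta},
$$
and $H$ is an $m^6$-product. Consequently,
$$
R:=H\prod_{k=0}^{m^2-1}(1+g_{\zeta_k}^2)\simeq\frac1\Delta.
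$$
Start from $\omega f\Delta$, which has cost $O(1)$ by Lemma 4(d). Apply (9) with $g=H$. Then apply Lemma 4(b) to each of the $m^2$ functions (10) with $\zeta=\zeta_k$. This yields
$$
\operatorname{cost}(\omega^\sigma f\Delta R^2)=O(m^6),\qquad
\sigma=1+3m^6+m^2(6k_0+1)=O(m^6). \tag{11}
$$

*Step 3 (cancelling the power of $\omega$).* Put $\nu=\sigma+6$, and use the baby-step giant-step factors
$$
\pi_1=(1+z+\cdots+z^{m-1})^\nu,\qquad
\pi_2=\sum_{j=0}^{m^7-1}\binom{\nu+j-1}{j}z^{mj}.
$$
Every power of $z=X_{\alpha\beta}Y_{\beta\alpha}$ has rank at most one. Both $\pi_1$ and $\pi_2$ therefore have rank $O(m^7)$.

We have $(1-z)^\nu\pi_1=(1-z^m)^\nu$, and $\pi_2$ truncates the series of $(1-z^m)^{-\nu}$. Since $|z|\le\frac14$,
$$
\big|(1-z)^\nu\pi_1\pi_2-1\big|\le2^\nu\sum_{j\ge m^7}2^{\nu+j}4^{-mj}\le2^{2\nu+1-m^8}.
$$
As $\nu=O(m^6)$, it follows that $\omega^\nu\pi_1^2\pi_2^2\simeq1$ on $U$.

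Finally, define
$$
F=(\omega^3\pi_1^2)(\omega^3\pi_2^2)\,\omega^\sigma f\Delta R^2.
$$
By (11) and two applications of Lemma 4(d), $F$ has cost $O(m^7)$. It vanishes off $U$ and satisfies $F\simeq f/\Delta$ on $U$. Since $f/\Delta$ is bounded, the lemma follows. ∎
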